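# Event-Triggered Polynomial Control of Unicycle Robots with Fixed-Point Coefficients: Sharp Barriers at Inter-Event Times One and Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a unicycle robot can track a trajectory when its inputs between events are polynomials whose monomial coefficients are multiples of a fixed step $q$. We consider the disturbance-free model and do not limit the size of the coefficients. The reference is known in advance, has bounded Lipschitz inputs, and has speed bounded away from zero. Let the degree be at most $p$ and the inter-event times be at least $L$, in the time unit in which the actuator evaluates the polynomials. As $p\to\infty$, the least worst-case ultimate bound on the pose error has order $p^{-2}$ for $L\le1$ and order $p^{-1}$ for $1<L<4$. For $L\ge4$, it does not tend to zero. As $q\to0$, its infimum over all degrees has order $q$ for $L=4$ and order $1/\log^2(1/q)$ for $L>4$. The lower bounds hold for every triggering rule, and a periodic feedback law attains them up to constant factors. For $1<L<4$, we also find the exact leading constant when transmission is periodic or the reference inputs are constant.

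## I. INTRODUCTION

### A. Motivation

In event-triggered polynomial control (ETPC), each packet sent to the actuator contains the coefficients of polynomials in the time elapsed since the event. Harini, Rajan, Amrutur and Tallapragada [1] use this method for trajectory tracking by unicycle robots. They prove uniform ultimate (UU) boundedness of the tracking error and a positive lower bound on the inter-event times (IETs). They also observe far fewer events with cubic inputs than with zero-order hold. One may therefore hope that a higher degree gives arbitrarily long IETs at any accuracy.

The analysis in [1] uses real coefficients, while the experiments transmit them with two decimal places. Quantization is left as future work. This paper shows that the number format limits what a higher degree can achieve. A polynomial with two-decimal coefficients is $0.01$ times an integer polynomial, and integer polynomials obey arithmetic constraints at every degree.

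### B. Literature Review

Event-triggered tracking with zero-order hold is studied in [2] for nonlinear systems and in [3] for unicycles. References [1], [4], [5] replace the hold by a parameterized input. They give sufficient conditions for UU boundedness with real parameters. Quantized event-triggered tracking is treated in [6], and [7] studies the information carried by event times. We know of no earlier lower bound for a polynomial hold with quantized coefficients.

Our tools come from approximation by integer polynomials. Kakeya [8] showed that uniform approximation fails on an interval of length four. On shorter intervals, the obstruction is a finite set of algebraic integers, by results of Fekete and of Hewitt and Zuckerman [9], [10]. Rates of uniform approximation under arithmetic conditions on the target are due to Kantorovich, Gelfond and Trigub [9], [11]. References [12], [13] give more recent results on $[0,1]$.

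The closest result known to us is Trigub's [14, Theorem 3]. In one variable, it gives the order $1/n$ for $L^1$ approximation of a non-integer constant by integer polynomials of degree $n$ on $[-a,a]$ when $a<2$, and a positive lower bound when $a\ge2$. Thus, the special role of length four and the slow convergence caused by an interior integer are known in approximation theory. In tracking, however, the error depends on the integral of the input mismatch, so oscillations can cancel. Lower bounds on the uniform or $L^1$ mismatch do not bound this error. The two inputs also interact nonlinearly, and errors pass from one packet to the next.

### C. Contributions

For the model and reference class of [1], with fixed-point monomial coefficients of unrestricted size, we prove the following.

- We determine the order of the least worst-case ultimate bound for every minimum IET $L>0$. The order changes at $L=1$ and at $L=4$.
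- The lower bounds allow any triggering rule, exact event times and full knowledge of the reference. On a suitable circle, every packet that lasts four time units causes a heading error of at least $\pi q/4$, whatever its degree.
- We construct a periodic feedback law that attains these orders from every initial pose.
- For $1<L<4$, we find the exact leading constant for every reference under periodic transmission, and for constant reference inputs under arbitrary triggering. For $1<L<(3+\sqrt5)/2$, the least worst-case bound under arbitrary triggering is asymptotic to $q\sqrt{(L-1)/2}\,/p$.
- As the required accuracy $\epsilon$ tends to zero with $q$ fixed, the best IET tends to $1$ throughout the range $\epsilon^{-1/2}\ll p\ll\epsilon^{-1}$. It tends to $4$ when $p\gg\epsilon^{-1}$.

### D. Notation

We write $\mathcal P_p$ and $\mathcal Z_p$ for the polynomials of degree at most $p$ with real and integer coefficients, respectively. The Euclidean norm is $\|\cdot\|$. For a scalar or vector function $f$ on $[0,L]$, $\|f\|_\infty$ and $\|f\|_1$ are the maximum and the integral of $\|f\|$. We also set
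$$(If)(\tau):=\int_0^\tau f(s)\,ds,\qquad w(\tau):=\sqrt{\tau(L-\tau)}.$$
The letter $C$ and the $O$-notation denote positive constants that depend only on $L$ and on the numbers $M,c$ below. The $o$-notation refers to $p\to\infty$ with $L,M,c,q$ fixed. It is uniform over references and packets.

## II. PROBLEM SETUP

This section describes the robot, the packet format and the quantity to be minimized.

### A. System Dynamics

With positions written as complex numbers, the robot and the reference obey
$$\dot z=ve^{i\theta},\quad\dot\theta=\omega,\qquad\dot z_r=v_re^{i\theta_r},\quad\dot\theta_r=\omega_r.$$
Let $u=(v,\omega)$ and $u_r=(v_r,\omega_r)$. As in [1], the tracking error $X=(x_e,y_e,\theta_e)$ is given by $x_e+iy_e=e^{-i\theta}(z_r-z)$ and $\theta_e=\theta_r-\theta$. Thus, $\|X\|$ is the distance between the two poses in $\mathbb C\times\mathbb R$, and
$$\dot x_e=v_r\cos\theta_e-v+\omega y_e,\qquad\dot y_e=v_r\sin\theta_e-\omega x_e,\qquad\dot\theta_e=\omega_r-\omega.\tag{1}$$
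Fix $0<c<M$. The following assumptions hold throughout.

**(A1)** The reference is known in advance. The inputs $v_r,\omega_r$ are $M$-Lipschitz and bounded in modulus by $M$, and $|v_r|\ge c$. •

**(A2)** The quantization step satisfies $0<q\le\min\{1,M-c\}$. •

Let $\mathcal R$ be the set of references satisfying (A1). By (A2), it contains a reference whose two inputs are constants in $q(\mathbb Z+\frac12)$. We call such a reference a *half-step circle*.

An input is *admissible* for $(p,q,L)$ if there are event times $0=t_0<t_1<\cdots$ with $t_{k+1}-t_k\ge L$ such that
$$u(t_k+\tau)=qQ_k(\tau),\qquad0\le\tau<t_{k+1}-t_k,\qquad Q_k\in\mathcal Z_p^2.\tag{2}$$
Inputs with finitely many events are included. Indeed, integer shifts preserve $\mathcal Z_p$, so we can insert an event every $\lceil L\rceil$ time units after the last one.

### B. Objective

For $r\in\mathcal R$, let $\mathcal E_r(p,q,L)$ be the infimum of $\limsup_{t\to\infty}\|X(t)\|$ over all initial poses and admissible inputs. Our objective is to determine
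$$\mathcal E(p,q,L):=\sup_{r\in\mathcal R}\mathcal E_r(p,q,L).$$
A lower bound on $\mathcal E$ applies to every controller that uses format (2) with IETs at least $L$. We prove the upper bounds with a feedback law that works from every initial pose.

## III. DESIGN OF THE QUANTIZED ETPC SYSTEM

We first show how to convert a Lipschitz input into a packet. We then use this conversion in a feedback law.

### A. Choice of the Coefficients

We use three classical facts on the interval $[0,L]$.

**(F1)** [15] If $P\in\mathcal P_n$, then $w|P'|\le n\|P\|_\infty$ (Bernstein) and $|P'|\le2n^2\|P\|_\infty/L$ (Markov). By projection, these inequalities also hold for vector polynomials. If $P$ has degree $n\ge1$ and leading coefficient $a$, then $\|P\|_\infty\ge2|a|(L/4)^n$ (Chebyshev).

**(F2)** [11], [15] Let $f$ be $K$-Lipschitz and $p\ge1$. By the simultaneous Jackson theorem, some $P\in\mathcal P_p$ satisfies
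$$\|f-P\|_\infty\le CK/p,\qquad\|I(f-P)\|_\infty\le CK/p^2.$$
Also, the Bernstein polynomial of $f$ of degree $p$ is $K$-Lipschitz and lies within $CK/\sqrt p$ of $f$.

**(F3)** [9], [10] Let $L<4$, and let $J$ be the set of algebraic integers that lie in $[0,L]$ together with all their conjugates. A continuous function on $[0,L]$ is a uniform limit of integer polynomials if and only if it agrees on $J$ with an integer polynomial. By Kronecker's theorem, $J$ is the finite set
$$J=\{4\cos^2(\pi j/m):\ j,m\in\mathbb Z,\ 0<j<m,\ 4\cos^2(\pi/m)\le L\}.$$

In particular, $J=\{0,1,2\}\cap[0,L]$ for $L<(3+\sqrt5)/2$. The set $J$ contains an interior point of $[0,L]$ exactly when $L>1$.

For $L<4$ and $u:[0,L]\to\mathbb R^2$, define
$$\kappa(u):=\inf_{Q\in\mathbb Z[\tau]^2}\ \max_{\alpha\in J}\ w(\alpha)\,\|u(\alpha)-qQ(\alpha)\|.\tag{3}$$
The restrictions of $1,\tau,\dots,\tau^{|J|-1}$ to $J$ generate a lattice of full rank in $\mathbb R^J$. Hence, every $u$ admits a $Q$ with $\|u-qQ\|\le Cq$ on $J$. This and $w\le L/2$ give
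$$\kappa(u)\le Cq,\qquad|\kappa(u)-\kappa(\tilde u)|\le\tfrac L2\max_J\|u-\tilde u\|.\tag{4}$$

For odd $\nu$, let $F_\nu(y):=\big(T_\nu(y)/(\nu y)\big)^4$, where $T_\nu$ is the Chebyshev polynomial. This is an even polynomial of degree less than $4\nu$. Since $|T_\nu(\sin\phi)|=|\sin\nu\phi|$,
$$F_\nu(0)=1,\qquad0\le F_\nu(y)\le\min\{1,(\nu|y|)^{-4}\}\quad\text{for }|y|\le1.\tag{5}$$

The first lemma shows that rounding costs little once the values on $J$ are correct. It uses the classical method of expanding in powers of a small integer polynomial [9], [11]. We prove the form that we need.

**Lemma 1.** *Let $L<4$ and let $p$ be sufficiently large. If $P\in\mathcal P_p$ agrees on $J$ with an integer polynomial, then $\|P-Q\|_1\le Cp^{-2}$ for some $Q\in\mathcal Z_p$.*

*Proof.* The polynomial $\Pi(\tau):=\prod_{\alpha\in J}(\tau-\alpha)$ is monic and has integer coefficients. The function $1/(1+\Pi^2)$ is positive and equals $1$ on $J$. Its product with $\Pi$ has modulus at most $1/2$. By (F3), there is an integer polynomial $G$, positive on $[0,L]$, such that $W:=\Pi G$ satisfies $\|W\|_\infty\le2/3$. On $[0,L]$, both $|\Pi|$ and $|W|$ lie between positive constant multiples of $\operatorname{dist}(\tau,J)$.

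Let $d:=\deg W$. The integer polynomials $\tau^aW^l$, with $0\le a<d$ and $l\ge0$, include exactly one polynomial of each degree. For a real polynomial $S$, let $[S]$ be obtained by rounding its coefficients in this basis. Then $[S]$ is an integer polynomial of no larger degree, and
$$S-[S]=\sum_lr_lW^l,\qquad\deg r_l<d,\quad\|r_l\|_\infty\le C.\tag{6}$$
Every partial sum in (6) is bounded by $C$ on $[0,L]$.

Write $\equiv$ for equality modulo $\mathcal Z_p$. Let $b:=1-(1-F_\nu)^m$. Then $0\le b\le mF_\nu$ on $[-1,1]$, and $y^{2m}$ divides $1-b(y)$. Suppose that $\Pi W^jS\in\mathcal P_p$ and
$$|J|+d(j+2m+4m\nu)\le p.\tag{7}$$
Let $R$ be the sum of the terms with $l<2m$ in (6). Splitting $R$ as $Rb(W)+R(1-b(W))$ gives
$$\Pi W^jS\equiv\Pi W^jR\,b(W)+\Pi W^{j+2m}S^+\tag{8}$$
for some real polynomial $S^+$. Both terms on the right belong to $\mathcal P_p$.

By hypothesis, the remainder of $P$ modulo $\Pi$ has integer coefficients. So $P\equiv\Pi S$ for some $S$. Apply (8) with $j=0$, $m=2$ and the largest odd $\nu$ allowed by (7). By (5), the first term on the right has $L^1$ norm at most
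$$C\int_0^\infty s\min\{1,(\nu s)^{-4}\}\,ds\le C\nu^{-2}\le Cp^{-2}.$$

Apply (8) again to the remaining term, with $j=4$, $m=\lfloor p^{1/5}\rfloor$ and an odd $\nu$ nearest to $p^{3/5}$. Condition (7) holds for large $p$. The new first term is bounded by $Cm\nu^{-4}\le Cp^{-11/5}$.

The term that remains has the form $\Pi W^{4+2m}\tilde S$. It is congruent to $\Pi W^{4+2m}(\tilde S-[\tilde S])$, which is bounded by $C(2/3)^{2m}$. Thus, $P$ is congruent to a polynomial of $L^1$ norm at most $Cp^{-2}$. ∎

Next, we construct polynomials that correct the value at one point of $J$ and have small integrals. At an interior point, these integrals asymptotically attain equality in Bernstein's inequality.

**Lemma 2.** *Let $L<4$ and let $p$ be sufficiently large. For each $\alpha\in J$, there is $B_\alpha\in\mathcal P_p$ that equals $1$ at $\alpha$, vanishes on the rest of $J$, and has the following properties.*

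- *If $\alpha\in\{0,L\}$, then $\|B_\alpha\|_1\le Cp^{-2}$.*
- *If $0<\alpha<L$, then $\|IB_\alpha\|_\infty\le(w(\alpha)+o(1))/p$ and $\|B_\alpha\|_\infty\le C$. Moreover, $|IB_\alpha|+|B_\alpha|\le Cp^{-2}$ at all $\tau\in[0,L]$ with $|\tau-\alpha|\ge p^{-1/5}$.*

*Proof.* Let $\ell_\alpha$ be the Lagrange basis polynomial for $\alpha$ on $J$. Take $B_0(\tau):=\ell_0(\tau)F_\nu(\sqrt{\tau/L})$, with an odd $\nu$ nearest to $p/4$. By (5), $\|B_0\|_1\le C\int_0^1sF_\nu(s)\,ds\le Cp^{-2}$. If $L\in J$, take $B_L(\tau):=\ell_L(\tau)F_\nu(\sqrt{1-\tau/L})$.

Now let $0<\alpha<L$. Write $\tau=L(1-\cos\phi)/2$ with $\phi\in[0,\pi]$, so that $d\tau/d\phi=w(\tau)$. Let $\phi_\alpha$ correspond to $\alpha$. Set $m:=\lfloor\sqrt p\rfloor$, $N:=p-2m-2|J|$ and
$$H(\tau):=\frac{\sin\phi}{\sin\phi_\alpha}\sin N\phi\,\cos N\phi_\alpha-\cos N\phi\,\sin N\phi_\alpha.$$
This is a polynomial in $\tau$ of degree at most $N+1$. It can also be written as
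$$H=\sin N(\phi-\phi_\alpha)+\Big(\frac{w(\tau)}{w(\alpha)}-1\Big)\sin N\phi\,\cos N\phi_\alpha.$$
Hence, $H(\alpha)=0$, $w(\alpha)H'(\alpha)=N+O(1)$ and $|H|\le1+|w/w(\alpha)-1|$. Define
$$A(\tau):=\frac{H(\tau)}{H'(\alpha)}\,\ell_\alpha(\tau)^2\Big(1-\frac{(\tau-\alpha)^2}{L^2}\Big)^m,\qquad B_\alpha:=A'.$$
Then $B_\alpha\in\mathcal P_p$ and $B_\alpha(\alpha)=1$. Both $A$ and $A'$ vanish at the other points of $J$. Since $0$ is one of these points, $IB_\alpha=A$.

For $|\tau-\alpha|\ge p^{-1/5}$, the last factor of $A$ and its derivative are $O\big(m\exp(-p^{1/10}/C)\big)$. Also, $|H'|\le Cp^2$ by Markov's inequality. So $|A|+|A'|\le Cp^{-2}$ there. For $|\tau-\alpha|\le p^{-1/5}$, we have $|H|\ell_\alpha^2\le1+o(1)$, and hence $|A|\le(w(\alpha)+o(1))/p$. Bernstein's inequality then gives $|A'|\le C$ on this neighborhood. ∎

We now define the accuracy $\eta$ of the design and the parameter range in which we use it.

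| IET | Accuracy $\eta$ | Parameter range |
|---|---|---|
| $0<L\le1$ | $p^{-2}$ | $p$ sufficiently large |
| $1<L<4$ | $p^{-1}$ | $p$ sufficiently large |
| $L=4$ | $q$ | $q$ sufficiently small, $p=\lceil q^{-1/2}\rceil$ |
| $L>4$ | $1/\log^2(1/q)$ | $q$ sufficiently small, $p=\lfloor\log(1/q)/(2\log L)\rfloor$ |

*Table I. The four regimes.*

Let $\mathcal U$ be the set of functions $u:[0,L]\to\mathbb R^2$ with $(M+1)$-Lipschitz components.

**Proposition 3.** *In each regime of Table I, every $u\in\mathcal U$ admits a $Q\in\mathcal Z_p^2$ such that $D:=I(u-qQ)$ satisfies*
$$\|D\|_\infty\le C\eta,\qquad\|D'\|_1\le C.\tag{9}$$
*For $1<L<4$, we can also ensure that*
$$\|D\|_\infty\le\frac{\kappa(u)+o(1)}p,\qquad\|D(L)\|+\|D\|_1=o(1/p),\qquad\|D'\|_1=o(1).\tag{10}$$

*Proof.* Let $P\in\mathcal P_p^2$ be the Jackson approximation of $u$ from (F2).

*Case $L<4$.* For a pair $Q^0$ of integer polynomials, to be chosen, let $d_\alpha:=P(\alpha)-qQ^0(\alpha)$. The polynomial $(P-\sum_\alpha d_\alpha B_\alpha)/q$ agrees with $Q^0$ on $J$. Applying Lemma 1 to its components gives $Q\in\mathcal Z_p^2$ with
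$$\Big\|D-\sum_{\alpha\in J}d_\alpha IB_\alpha\Big\|_\infty\le Cp^{-2},\qquad\Big\|D'-\sum_{\alpha\in J}d_\alpha B_\alpha\Big\|_1\le Cp^{-1}.\tag{11}$$
If $L\le1$, choose $Q^0$ with all $\|d_\alpha\|\le C$. Every point of $J$ is an endpoint, so Lemma 2 gives (9).

Let $1<L<4$. For each $\delta>0$, there is a $K_\delta$ such that every $u$ admits a $Q^0$ with
$$\max_Jw\|u-qQ^0\|\le\kappa(u)+\delta,\qquad\max_J\|u-qQ^0\|\le K_\delta.$$
To see this, first subtract $q$ times a pair of integer polynomials so that $u|_J$ lies in a fixed compact set. Then take a sufficiently fine finite net of that set, choose a near-minimizer in (3) for each net point, and use (4).

Let $\delta$ tend to zero with $p$ slowly enough that $K_\delta\le\sqrt p$. The endpoints contribute $O(p^{-3/2})$ to the two sums in (11), in the respective norms. At the interior points, $w(\alpha)\|d_\alpha\|\le\kappa(u)+o(1)\le C$. For large $p$, their $p^{-1/5}$-neighborhoods are disjoint and exclude $L$. Lemma 2 now gives the first bound in (10), together with
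$$\|D(L)\|\le Cp^{-3/2},\qquad\|D\|_1\le Cp^{-6/5},\qquad\|D'\|_1\le Cp^{-1/5}.$$
This proves (10), and hence (9).

*Case $L=4$.* Put $\tau=2+2\cos\phi$ and $U_j(\tau):=\sin j\phi/\sin\phi$. The recurrence $U_{j+1}=(\tau-2)U_j-U_{j-1}$ shows that $U_j$ is a monic integer polynomial of degree $j-1$ for $j\ge1$. One of its primitives is $2\cos(j\phi)/j$.

Expand a component of $P/q$ in $U_1,\dots,U_{p+1}$. Round each coefficient independently to an adjacent integer, so that the error $\xi_j\in[-1,1]$ has mean zero. Set $\xi_j=0$ for $j>p+1$, and let
$$Z_l(\phi):=\sum_{2^l\le j<2^{l+1}}\xi_j\frac{\cos j\phi}{j}.$$
Independence gives $\mathbb E\,Z_l(\phi)^4\le3\cdot4^{-l}$. By Bernstein's inequality, $|Z_l|$ is at least half its maximum on an interval of length $2^{-l-1}$. Thus, $\max|Z_l|^4\le C2^l\int_0^{2\pi}Z_l^4$, and so $\mathbb E\max|Z_l|\le C2^{-l/4}$.

These bounds are summable in $l$. Hence, some rounding satisfies $\|I(P-qQ)\|_\infty\le Cq$. Also, $\|U_j\|_1=4$ gives $\|P-qQ\|_1\le Cq(p+1)\le C$. Since $p^{-2}\le q$, (9) follows.

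*Case $L>4$.* Round the monomial coefficients of $P/q$. Since $q\le L^{-2p}$, we have $\|P-qQ\|_\infty\le q(p+1)L^p\le Cp^{-2}$. This and (F2) give (9). ∎

### B. Control Law

Close to the reference, the controller plans an input that removes the error in time $L$.

**Lemma 4.** *There is $\rho>0$, depending only on $L,M,c$, with the following property. If $\|X(t_k)\|\le\rho$, then some $\bar u\in\mathcal U$, with components bounded by $M+1$, steers the robot to the reference pose at time $t_k+L$. The tracking error along this motion and $\|\bar u-u_r(t_k+\cdot)\|_\infty$ are both at most $C\|X(t_k)\|$.*

*Proof.* Shift time so that $t_k=0$. Let
$$g(\tau):=1+\zeta_0(1-\tau/L)+\zeta_1\tau(L-\tau)e^{-i\theta_r(\tau)},\qquad\zeta_0:=e^{-i\theta_e(0)}-1,$$
where $\zeta_1\in\mathbb C$ solves the linear equation
$$\int_0^Lv_re^{i\theta_r}(g-1)\,d\tau=z_r(0)-z(0).$$
Since $v_r$ has constant sign, the coefficient of $\zeta_1$ has modulus at least $cL^3/6$. Therefore, $\|g-1\|_\infty$, $\|g'\|_\infty$ and the Lipschitz constant of $g'$ are at most $C\|X(0)\|$.

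For small $\rho$, we have $|g-1|\le1/2$. Set $\bar v:=v_r|g|$ and $\bar\omega:=\omega_r+\operatorname{Im}(g'/g)$. The resulting motion has heading $\bar\theta=\theta_r+\operatorname{Arg}g$ and velocity $\dot{\bar z}=v_re^{i\theta_r}g$. It ends at the reference pose and stays within $C\|X(0)\|$ of the reference. The uniform norm and the Lipschitz constant of $\bar u-u_r$ are at most $C\|X(0)\|$. Reducing $\rho$ makes both at most $1$. ∎

At an event $t_k$ with no maneuver in progress, the controller uses one of two modes.

- *Tracking mode, if $\|X(t_k)\|\le\rho$.* It computes $\bar u$ from Lemma 4 and sends the packet that Proposition 3 assigns to $\bar u$.
- *Approach mode, if $\|X(t_k)\|>\rho$.* It uses three packets to move toward the reference pose at time $t_k+3L$. The first turns the robot in place, by at most $\pi$, to face the target position. The second drives the required distance. The third turns the robot in place to the target heading. In each packet, one input is zero. The other is the corresponding component of the packet that Proposition 3 assigns to the required constant input.

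### C. Triggering Rule

We use $t_k:=kL$. The analysis below shows that no other rule improves the worst-case order. We denote the closed loop formed by (1), (2), the two modes and this rule by $\mathscr S$.

## IV. ANALYSIS OF THE QUANTIZED ETPC SYSTEM

We begin with three lemmas. The first bounds the error of $\mathscr S$ from above. The other two bound the error of any admissible input from below.

**Lemma 5.** *In each regime of Table I, the tracking error of $\mathscr S$ is UU bounded, from every initial pose, with bound $C\eta$. If $1<L<4$, then, for all sufficiently large $k$,*
$$\max_{[t_k,t_{k+1}]}\|X\|\le\frac{\kappa(u_r(t_k+\cdot))+o(1)}p.\tag{12}$$

*Proof.* In approach mode, the distance to be driven is at most $\|X(t_k)\|+3ML$. By (9), the two angles and the distance are each realized with error at most $C\eta$. Thus,
$$\|X(t_{k+3})\|\le C\eta\,(1+\|X(t_k)\|),$$
and $\|X\|\le C(1+\|X(t_k)\|)$ during the maneuver. Since $\|X(t_k)\|>\rho$, each maneuver at least halves the error when $\eta$ is small. So tracking mode is reached, and the time taken and the overshoot are bounded in terms of the initial error.

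In tracking mode, let $(\bar z,\bar\theta)$ be the planned motion and $D=(D_1,D_2):=I(\bar u-qQ_k)$. Then $\bar\theta-\theta=D_2$. Integration by parts gives
$$\bar z-z=D_1e^{i\theta}+I\big(\bar v(e^{i\bar\theta}-e^{i\theta})\big)-i\,I\big(D_1(\bar\omega-D_2')e^{i\theta}\big).$$
Hence, the planned and actual poses at time $t_k+\tau$ differ by at most $\|D(\tau)\|+\Delta$, where
$$\Delta:=C\|D\|_1+\|D\|_\infty\|D'\|_1.$$
Lemma 4 now yields
$$\|X(t_{k+1})\|\le\|D(L)\|+\Delta,\qquad\max_{[t_k,t_{k+1}]}\|X\|\le C\|X(t_k)\|+\|D\|_\infty+\Delta.$$
By (9), $\|X(t_{k+1})\|\le C\eta\le\rho$. Thus, tracking mode persists, and $\|X\|\le C\eta$ after its first packet.

For $1<L<4$, (10) gives $\Delta=o(1/p)$. So $\|X(t_k)\|=o(1/p)$ after the first packet in tracking mode. By (4) and Lemma 4, $\kappa(\bar u)=\kappa(u_r(t_k+\cdot))+o(1)$. The first bound in (10) then proves (12). ∎

For an arbitrary admissible input and initial pose, let
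$$\epsilon_k:=\max_{[t_k,t_k+L]}\|X\|.$$

**Lemma 6.** *On a half-step circle, for every $p$ and $k$,*
$$\epsilon_k\ge\frac{qL}{4(p+1)^2}\ \text{ if }L>0,\qquad\epsilon_k\ge\frac{q\sqrt{L-1}}{2(p+1)}\ \text{ if }L>1,\qquad\epsilon_k\ge\frac{\pi q}4\ \text{ if }L\ge4.$$
*If $L>4$ and $q$ is sufficiently small, there is a reference in $\mathcal R$ on which $\epsilon_k\ge1/(C\log^2(1/q))$ for every $p$ and $k$. All these bounds hold for the heading error alone.*

*Proof.* On a half-step circle, $\theta_e(t_k+\tau)$ is a polynomial in $\tau$ of degree at most $p+1$. Its derivative is $q(\frac12-Q)$ for some $Q\in\mathcal Z_p$. This derivative has modulus at least $q/2$ at $\tau=0$ and at $\tau=1$. Markov's inequality at $0$ and Bernstein's inequality at $1$ give the first two bounds.

For the third, let $\sigma(\tau):=\sqrt{\tau(4-\tau)}/(2\pi)$. Its moments are the Catalan numbers,
$$\int_0^4\tau^j\sigma(\tau)\,d\tau=\frac1{j+2}\binom{2j+2}{j+1}=1,2,5,14,\dots$$
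Thus, $\int_0^4\sigma=1$ and $\int_0^4Q\sigma\in\mathbb Z$. The function $\sigma$ vanishes at $0$ and $4$ and has total variation $2/\pi$. Therefore,
$$\frac q2\le\Big|\int_0^4\theta_e'\,\sigma\Big|=\Big|\int_0^4\theta_e\,\sigma'\Big|\le\frac2\pi\max_{[0,4]}|\theta_e|.$$

Finally, let $L>4$ and set
$$\lambda:=L/4,\qquad N:=\Big\lceil\frac{2\log(1/q)}{\log\lambda}\Big\rceil,\qquad\Omega:=\frac{\pi(N+2)}L,\qquad a:=\frac M{\Omega^2}.$$
For small $q$, we have $\Omega\ge1$ and $a\le1/2$. We also have $2q\lambda^n/n\ge2\lambda^{n/2}/n>1$ for all $n>N$. The reference with $v_r=c$ and $\theta_r(t)=a\cos\Omega t$ belongs to $\mathcal R$.

Suppose that $|\theta_e|<a$ on $[t_k,t_k+L]$. Then the polynomial $\theta(t_k+\tau)$ has modulus less than $1$ on $[0,L]$. If its degree is $n\ge1$, its leading coefficient is a nonzero integer multiple of $q/n$. Chebyshev's bound in (F1) gives $2q\lambda^n/n<1$. So its degree is at most $N$.

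The interval contains $N+2$ consecutive extremal points of $\theta_r$. At these points, $\theta$ takes strictly alternating signs. Thus, $\theta$ is a nonzero polynomial with at least $N+1$ zeros, which is a contradiction. Hence, $\epsilon_k\ge a\ge1/(C\log^2(1/q))$. ∎

The next lemma treats both inputs together and matches (12).

**Lemma 7.** *Let $1<L<4$ and $p\ge1$. For every reference in $\mathcal R$, every admissible input and every $k$,*
$$p\,\epsilon_k\ge\kappa(u_r(t_k+\cdot))-Cp^{-1/2}.$$

*Proof.* Shift time so that $t_k=0$. By (4), we may assume $\epsilon_k\le C/p$. Let $P=(P_1,P_2)$ be the Jackson approximation of $u_r$ from (F2).

The polynomial $A_2:=\theta_e(0)+I(P_2-\omega)$ differs from $\theta_e$ by $O(p^{-2})$. It has at most $p+1$ intervals of monotonicity, so $\|A_2'\|_1\le2(p+1)\|A_2\|_\infty\le C$. It follows that $\|\omega\|_1\le C$.

By (1),
$$\dot x_e=(v_r-v)+v_r(\cos\theta_e-1)+\omega_ry_e-\dot\theta_ey_e.$$
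The second term is $O(p^{-2})$. For the last term, integration by parts and $\|\omega\|_1\le C$ give
$$\int_0^\tau\dot\theta_ey_e=\big[\theta_ey_e\big]_0^\tau-\int_0^\tau\theta_e(v_r\sin\theta_e-\omega x_e)=O(p^{-2}).$$
The function $I(\omega_ry_e)$ is $C/p$-Lipschitz. By (F2), its Bernstein polynomial $h\in\mathcal P_p$ approximates it within $Cp^{-3/2}$ and satisfies $|h'|\le C/p$. Therefore, $A_1:=x_e(0)+I(P_1-v)+h$ differs from $x_e$ by $O(p^{-3/2})$.

The vector polynomial $A=(A_1,A_2)$ has degree at most $p+1$, and
$$\|A\|_\infty\le\epsilon_k+Cp^{-3/2},\qquad A'=u_r-qQ_k+O(1/p).$$
Bernstein's inequality at each $\alpha\in J$ gives
$$w(\alpha)\|u_r(\alpha)-qQ_k(\alpha)\|\le p\,\epsilon_k+Cp^{-1/2}.$$
The claim follows from (3). ∎

We can now state the main results.

**Theorem 8.** *(Least ultimate bound for every IET). Suppose (A1) and (A2) hold, and fix $L>0$.*

- *If $L\le1$, then, for all sufficiently large $p$,*
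$$\frac{qL}{4(p+1)^2}\le\mathcal E(p,q,L)\le\frac C{p^2}.$$
- *If $1<L<4$, then, for fixed $q$ and all sufficiently large $p$,*
$$\frac{q\sqrt{L-1}}{2(p+1)}\le\mathcal E(p,q,L)\le\frac{Cq}p.$$
- *If $L=4$, then, for all sufficiently small $q$,*
$$\frac{\pi q}4\le\inf_p\mathcal E(p,q,4)\le Cq.$$
- *If $L>4$, then, for all sufficiently small $q$,*
$$\frac1{C\log^2(1/q)}\le\inf_p\mathcal E(p,q,L)\le\frac C{\log^2(1/q)}.$$

*System $\mathscr S$ attains each upper bound from every initial pose.*

*Proof.* Since $\limsup_t\|X(t)\|\ge\limsup_k\epsilon_k$, Lemma 6 gives the lower bounds. Lemma 5 gives the upper bounds. For the factor $q$ in the second case, use (12) and $\kappa\le Cq$. ∎

**Theorem 9.** *(Exact leading constant). Suppose (A1) and (A2) hold. Fix $q$ and $1<L<4$, and let $p\to\infty$.*

- *For each $r\in\mathcal R$, the least ultimate bound among admissible inputs with $t_k=kL$ is*
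$$\frac1p\Big(\limsup_{k\to\infty}\kappa(u_r(kL+\cdot))+o(1)\Big).$$
- *If $u_r$ is constant, then $p\,\mathcal E_r(p,q,L)\to\kappa(u_r)$.*
- *If $L<(3+\sqrt5)/2$, then $p\,\mathcal E(p,q,L)\to q\sqrt{(L-1)/2}$.*

*Proof.* Lemmas 5 and 7 give the first statement. They also give the second, because $\kappa(u_r(t_k+\cdot))$ then does not depend on $t_k$.

For the third, we have $J\subseteq\{0,1,2\}$ and $w(0)=0$. If $2\in J$, then $w(2)^2=2(L-2)\le L-1=w(1)^2$. An integer polynomial can take any prescribed integer values at $1$ and $2$, and every point of $\mathbb R^2$ is within $q/\sqrt2$ of $q\mathbb Z^2$. Hence, $\kappa(u)\le w(1)q/\sqrt2$ for every $u$. For a half-step circle, the point $\alpha=1$ forces equality. The error terms in Lemmas 5 and 7 are uniform over $\mathcal R$, so the claim follows. ∎

To express these results in terms of communication, let
$$L^*(p,\epsilon):=\sup\{L>0:\mathcal E(p,q,L)\le\epsilon\},\qquad\sup\emptyset:=0.$$

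**Corollary 10.** *(Best IET at a given accuracy). Suppose (A1) and (A2) hold, and fix $q$. If $\epsilon<\pi q/4$, then $L^*\le4$ for every degree. As $\epsilon\to0$ with $p=p(\epsilon)$,*
$$L^*\to\begin{cases}0,&p\sqrt\epsilon\to0,\\1,&p\sqrt\epsilon\to\infty\text{ and }p\epsilon\to0,\\1+2\mu^2,&p\epsilon/q\to\mu\text{ with }0<2\mu^2<(1+\sqrt5)/2,\\4,&p\epsilon\to\infty.\end{cases}$$

*Proof.* Lemma 6 gives the bound $L^*\le4$. It also gives $L^*\le4(p+1)^2\epsilon/q$, which proves the first limit. For the remaining limits, note that $\mathcal E$ is nondecreasing in $L$.

In the second case, Theorem 8 shows that $\mathcal E\le\epsilon$ eventually holds at $L=1$ and eventually fails at each fixed $L>1$. In the third, Theorem 9 gives $\mathcal E/\epsilon\to\sqrt{(L-1)/2}\,/\mu$ for each fixed $L$ near $1+2\mu^2$. In the fourth, Theorem 8 shows that $\mathcal E\le\epsilon$ eventually holds at each fixed $L<4$. ∎

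**Remark 11.** *(Average IETs).* The proofs of Lemmas 6 and 7 concern a single packet of duration at least $L$. To achieve a smaller ultimate bound on the corresponding references, a controller must make all but finitely many IETs shorter than $L$. Its long-run average IET is then at most $L$. Thus, mixing short and long packets does not avoid the barriers. •

**Remark 12.** *(Changing the format).* The thresholds $1$ and $4$ are measured in the unit of $\tau$ in (2). Suppose the actuator evaluates $qQ_k(\tau/L)$ instead, where $qL\le1$. Rescaling time gives our problem with IET $1$, step $qL$, and the constants $\max\{LM,L^2M\}$ and $Lc$ in (A1). Theorem 8 then gives an ultimate bound of order $p^{-2}$. So normalizing the actuator's clock by the intended IET removes both barriers without adding decimal places. •

## V. ILLUSTRATIVE EXAMPLE

The numbers in this section follow from the bounds above and are not simulation results. Take $q=0.01$, the precision used in [1], and measure time in seconds. Consider a circle of radius $1$ m with $v_r=0.155$ m/s and $\omega_r=0.155$ rad/s. With real coefficients, one constant packet tracks it exactly from zero initial error.

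With two-decimal coefficients, this reference is a half-step circle. Suppose the heading error must stay within $10^{-5}$ rad. By Lemma 6, a cubic packet can last at most $0.064$ s, and a packet lasting $2$ s needs degree at least $499$. No packet can last $4$ s, since it would cause a heading error above $7.8\times10^{-3}$ rad at every degree.

For $L=3$, we have
$$J=\Big\{0,\ \tfrac{3-\sqrt5}2,\ 1,\ 2,\ \tfrac{3+\sqrt5}2,\ 3\Big\},$$
with weights $w=0,1,\sqrt2,\sqrt2,1,0$. The point $1$ gives $\kappa(u_r)\ge q$, and a constant $Q$ attains this value. By Theorem 9, the least ultimate bound on this circle is asymptotic to $0.01/p$.

These errors are small compared with the tolerance in the simulations of [1]. They are consistent with the gains reported there, and they limit how far a higher degree can extend those gains.

## VI. CONCLUSION

We determined the order of the least worst-case ultimate bound for disturbance-free unicycle tracking with fixed-point monomial coefficients, at every minimum IET. The error decreases quadratically with the degree up to one time unit, and only linearly between one and four. From four time units on, it has a positive lower bound that is independent of the degree. Periodic transmission attains these orders, and normalizing the time variable removes the barriers.

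The lower bounds remain valid when the word length is limited, whereas the upper bounds may need long words. Matching bounds for a fixed word length remain open, as does the exact worst-case constant under arbitrary triggering for $(3+\sqrt5)/2\le L<4$.
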